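\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Information Freshness in a Multiple Access Channel with
Heterogeneous Devices: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a slotted multiple access channel shared by a node with a stable
data queue and an energy harvesting sensor, with Bernoulli arrivals,
infinite buffers and memoryless fading. The main theorem of Chen, Pappas,
Bj\"ornson and Larsson states that, under probabilistic random access, the
average age of information (AoI) of the sensor is the reciprocal of its
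throughput. This statement is false in general, and we give counterexamples
in their own fading model. Their derivation implicitly assumes that the
updates are decoded independently of one another. Under that assumption, we
prove their formula in one line from an elementary lemma on the battery.
Without it, the same lemma gives the exact average AoI in closed form,
provided that an update survives interference with positive probability and
that interference does not help it. The exact value is their expression plus
a term that can have either sign, and we determine when this term vanishes.
Under the same conditions, their expression is always the exact average
peak AoI.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Age of Information (AoI) measures how old the newest
update held by a receiver is. If a fresh update is delivered in each slot
independently with probability $\sigma$, the average AoI is $1/\sigma$. It
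is natural to ask whether this rule survives when the deliveries are coupled
through queues.

Chen, Pappas, Bj\"ornson and Larsson \cite{chen} study a multiple access
channel (MAC) with two such queues: the battery of an energy harvesting (EH)
sensor, and the data buffer of an interfering node. Their main result,
\cite[Theorem~1]{chen}, asserts that the rule holds under a Probabilistic
Random Access (PRA) policy whenever the data queue is stable.

The two queues turn out to behave differently. The battery leaves no memory
in the long-run pattern of transmission attempts, and this observation
removes most of the computation in \cite{chen}. The data queue does leave
memory in the deliveries, because interference comes in busy periods. As a
result, \emph{the theorem as stated is false, and no proof of it at full
strength is possible}. We give a short proof under the independence
assumption that the original derivation uses, and we prove the corrected
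theorem for the original system.

\subsection{Related Works}
The proof in \cite{chen} follows its conference version \cite{chenconf}. It
writes the time between deliveries as a sum of times between attempts, takes
the number of terms to be geometric and independent of the terms, and
computes first and second moments. Zhao, Pappas, Zhang and Yang \cite{zhao}
use the same decomposition for large EH networks, where they treat the
independence of the times between attempts as an approximation. We know of
no other proof of the formula for an EH source.

For sources that are always able to transmit, Talak, Karaman and Modiano
\cite{talak} show that the average AoI equals the average peak AoI (PAoI)
under stationary randomized policies. The conservation law \eqref{eq:cons}
below is also taken from their work. Channel memory is known to change the
average AoI, and exact formulas for Gilbert--Elliott channels appear in
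\cite{munari,guan}. In our setting the memory comes from an unbounded queue
whose service depends on the sensor's own transmissions.

Our tools are classical. Lemma~\ref{lem:battery} combines the discrete-time
Burke theorem of Hsu and Burke \cite{hsu}, whose short proof we include,
with the idea behind Wolff's theorem that Poisson arrivals see time averages
\cite{wolff}. Balance equations for the age weighted by a discrete state are
in the spirit of Yates and Kaul \cite{yates}. We solve ours by the kernel
method of queueing theory, as in \cite{bailey}.

\subsection{Contributions}
All results are for the model of Section~\ref{sec:model} with a stable data
queue.
\begin{enumerate}
\item Assuming independent decoding, we prove the formula of \cite{chen} for
every energy arrival rate (Theorem~\ref{thm:indep}). The proof needs neither
the distribution of the time between attempts nor the moments of the time
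between deliveries.
\item For the original system, we find the exact average AoI and a necessary
and sufficient condition for the formula of \cite{chen} to hold
(Theorem~\ref{thm:exact}). We also show that the formula always gives the
average PAoI.
\item Within the Rayleigh fading model, we show that the formula can be too
small or too large, and that it can be too small by an arbitrarily large
factor (Section~\ref{sec:num}).
\end{enumerate}
The Drift-Plus-Penalty policy of \cite{chen} is not considered here.

\section{System Model}\label{sec:model}
We use the model and the PRA policy of \cite{chen}. Node $S_1$ holds $Q(t)$
data packets in slot $t$, and the sensor $S_2$ holds $B(t)$ energy units.
Both buffers are infinite and start empty. The data and energy arrivals
$a_1(t)$ and $a_2(t)$ are Bernoulli with means $\lambda$ and $\delta$. If
$Q(t)>0$, node $S_1$ transmits with probability $q_1$. The sensor tosses a
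Bernoulli coin $v(t)$ with mean $q_2$, and sends a fresh update when
\[
u(t)=v(t)\,\ind{B(t)>0}
\]
equals one. We take $\delta,q_1,q_2\in(0,1]$. Let $d(t)$ and $s(t)$ indicate
the delivery of a data packet and of an update. Then
\begin{align}
Q(t+1)&=Q(t)-d(t)+a_1(t),\\
B(t+1)&=B(t)-u(t)+a_2(t).
\end{align}
We collect $a_1(t)$, the access coin of $S_1$ and the channel state in a
vector $W(t)$. The arrivals, coins and channel states are mutually
independent and i.i.d.\ over time.

\subsection{PHY Model and Success Probabilities}
A transmission of $S_i$ is decoded with probability $p_{i/i}$ if it is
alone, and with probability $p_{i/1,2}$ if both nodes transmit. In the
latter case, let $\gamma$ be the probability that \emph{both} packets are
decoded. We assume only that
\begin{equation}\label{eq:ass}
0<p_{2/1,2}\le p_{2/2}.
\end{equation}
This always holds in the Rayleigh model of \cite{chen}. There, a packet of
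$S_i$ is decoded if its signal-to-interference-plus-noise ratio (SINR) is at
least $\theta_i$. With mean signal-to-noise ratios $\beta_i$ and $j\ne i$,
\begin{equation}\label{eq:ray}
p_{i/i}=e^{-\theta_i/\beta_i},\qquad
p_{i/1,2}=\frac{p_{i/i}}{1+\theta_i\beta_j/\beta_i}.
\end{equation}
The product of the two SINRs is less than one, so $\gamma=0$ whenever
$\theta_1\theta_2\ge1$.

\subsection{Age of Information}
The AoI starts at $A(0)=1$ and obeys
\begin{equation}\label{eq:age}
A(t+1)=1+(1-s(t))A(t).
\end{equation}
For a process $Y$, write
\[
\av{Y}=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E[Y(t)].
\]
The average AoI is $\overline A=\av{A}$, and the average PAoI is
$\overline A_p=\av{sA}/\av{s}$.

We do not assume that these limits exist. Each proof involves countably many
bounded sequences of averages, so every subsequence of $N$ has a further
subsequence along which all of them converge. The values we obtain do not
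depend on that choice, which proves convergence.

Whatever the past, an update is delivered within the next two slots with
probability at least $\varepsilon=\delta q_2p_{2/1,2}$. Indeed, it suffices
that energy arrives in the first slot, and that $v=1$ and decoding succeeds
in the second. Hence $\Prb[A(t)>2n]\le(1-\varepsilon)^n$, and
\begin{equation}\label{eq:mom}
\sup_t\E[A(t)^2]<\infty.
\end{equation}
A shift by one slot does not change the average of a process with bounded
means. Averaging \eqref{eq:age} therefore gives
\begin{equation}\label{eq:cons}
\av{sA}=1.
\end{equation}

\subsection{Problem Formulation}
Put $r=\min\{\delta,q_2\}$ and
\begin{gather*}
\overline p_1=(1-r)p_{1/1}+rp_{1/1,2},\qquad \mu=q_1\overline p_1,\\
\overline p_2=p_{2/2}-(p_{2/2}-p_{2/1,2})\lambda/\overline p_1 .
\end{gather*}
Theorem~1 of \cite{chen} claims that the stability condition $\lambda<\mu$
implies
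\begin{equation}\label{eq:claim}
\overline A=\frac{1}{\overline p_2\,\min\{\delta,q_2\}}.
\end{equation}

The derivation in \cite[Appendix~A]{chen} treats each attempt as an
independent trial with success probability $\overline p_2$. To make this
explicit, we define the \emph{independent decoding model}. It has the same
battery, but $s(t)=u(t)g(t)$, where the $g(t)$ are i.i.d.\ Bernoulli with
mean $\overline p_2$ and independent of $(a_2,v)$. If $\lambda<\mu$, then
$\overline p_2\ge p_{2/1,2}$, so \eqref{eq:mom} and \eqref{eq:cons} hold in
this model too. Our task is to compute $\overline A$ in both models.

\section{Probabilistic Random Access Policy}

\subsection{Transmission Attempts of Node $S_2$}
The first lemma says that, in time averages, $u(t)$ acts as a fresh coin
with mean $r$. It is the only place where the battery is analyzed.

\begin{lemma}\label{lem:battery}
Let $W$ be any random sequence independent of $(a_2,v)$. Let $Y(t)$ be a
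function of $u(0),\dots,u(t-1)$ and $W$, with $\sup_t\E[Y(t)^2]<\infty$.
Then
\[
\av{(u-r)Y}=0.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:battery}.
\end{IEEEproof}

In the original system we use the lemma as follows. Let
$\phi=\phi(Q(t),u(t),W(t))$ be a bounded function. Let $\bar\phi(k)$ be its
mean when $Q(t)=k$ and $u(t)$ is replaced by an independent Bernoulli
variable with mean $r$. Then
\begin{equation}\label{eq:rule}
\av{\phi}=\av{\bar\phi(Q)},\qquad \av{A\phi}=\av{A\bar\phi(Q)}.
\end{equation}
To see this, write $\phi=\phi_0+u(\phi_1-\phi_0)$, where $\phi_i$ is the
value at $u=i$. Apply Lemma~\ref{lem:battery} to $Y=\phi_1-\phi_0$ and to
$Y=A(\phi_1-\phi_0)$, using \eqref{eq:mom}. Then average over $W(t)$, which
is independent of $(A(t),Q(t))$.

With this replacement, a slot with $Q=0$ delivers an update with probability
$\sigma_0$. A slot with $Q>0$ delivers an update with probability
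$\sigma_1$, a data packet with probability $\mu$, and both with probability
$c$. Here
\begin{gather*}
\sigma_0=rp_{2/2},\qquad \sigma_1=\sigma_0-\Delta>0,\\
\Delta=rq_1(p_{2/2}-p_{2/1,2}),\qquad c=rq_1\gamma .
\end{gather*}
We also write
\begin{equation}\label{eq:sigma}
\sigma=r\overline p_2=\sigma_0-\Delta\lambda/\mu
=\sigma_1+\Delta(1-\lambda/\mu),
\end{equation}
so that \eqref{eq:claim} reads $\overline A=1/\sigma$.

\subsection{Stability Analysis of Node $S_1$}
The data queue has the usual Geo/Geo/1 averages. Let $I=\ind{Q=0}$ and
$0^0=1$.

\begin{lemma}\label{lem:queue}
If $\lambda<\mu$, then $\av{I}=1-\lambda/\mu$. Moreover, for $0\le z<1$ and
$L=1-\lambda+\lambda z$,
\[
\av{z^Q}=\frac{\mu-\lambda}{\mu-\lambda z/L}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:queue}.
\end{IEEEproof}

\subsection{Average AoI of Node $S_2$}
\begin{theorem}\label{thm:indep}
In the independent decoding model with $\lambda<\mu$, formula
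\eqref{eq:claim} holds for all $\delta,q_2\in(0,1]$.
\end{theorem}
\begin{IEEEproof}
Use \eqref{eq:cons}, then Lemma~\ref{lem:battery} with $W=g$ and $Y=gA$, and
finally the independence of $g(t)$ and $A(t)$:
\[
1=\av{ugA}=r\av{gA}=r\,\overline p_2\,\overline A .
\]
\end{IEEEproof}

If $\lambda=0$, the original system is itself an independent decoding model.
For $\lambda>0$, the last equality above can fail, because the chance of
decoding depends on $Q(t)$, which is correlated with $A(t)$. The correct
result is the following.

\begin{theorem}\label{thm:exact}
In the original system, assume \eqref{eq:ass} and $0<\lambda<\mu$. Let $w$
be the unique positive root of the quadratic equation
\begin{equation}\label{eq:root}
(w+\sigma_1)\bigl(\lambda-(1-\lambda)w\bigr)=(\mu-c)w,
\end{equation}
and put $D=\mu-\lambda+(1-\lambda)w$ and $\kappa=\Delta+c-\mu\sigma_0$. Then
\begin{equation}\label{eq:exact}
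\overline A=\frac1\sigma+
\frac{(1-\lambda/\mu)\,w}{\sigma\sigma_1D\,(w+\sigma_0)}\;\Delta\kappa .
\end{equation}
In particular, \eqref{eq:claim} holds if and only if
\begin{equation}\label{eq:iff}
p_{2/1,2}=p_{2/2}\quad\text{or}\quad
p_{2/1,2}-\gamma=p_{2/2}(1-\overline p_1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{remark}
The first condition in \eqref{eq:iff} says that $S_1$ does not disturb the
sensor. The second says that, when the queue is non-empty and no packet
leaves it, an update is exactly as likely to be delivered as when the queue
is empty. The sign of the error in \eqref{eq:claim} depends on neither
$\lambda$ nor $q_1$.
\end{remark}

\subsection{Average PAoI of Node $S_2$}
Let $\lambda<\mu$. By \eqref{eq:rule}, Lemma~\ref{lem:queue} and
\eqref{eq:sigma}, the throughput of the sensor is
$\av{s}=\sigma_1+\Delta\av{I}=\sigma$. Hence \eqref{eq:cons} gives
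\begin{equation}
\overline A_p=\frac{1}{\overline p_2\,\min\{\delta,q_2\}}
\end{equation}
in the original system, with no assumption of independent decoding.

\begin{remark}
The PAoI formula of \cite{chen} is therefore exact, and the objective of the
PRA optimization problem in \cite{chen} is the average PAoI. For
$\lambda>0$, it equals the average AoI precisely under \eqref{eq:iff}.
\end{remark}

\section{Numerical Results}\label{sec:num}

\subsection{Two Counterexamples}
In \eqref{eq:ray}, take $\theta_1=\theta_2=1$ and
$\beta_1=\beta_2=1/\ln(1/p)$. Then $p_{i/i}=p$, $p_{i/1,2}=p/2$ and
$\gamma=0$. With $q_1=q_2=1$, Theorem~\ref{thm:exact} gives the following
exact values.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ccccc|c|c}
p&\delta&\lambda&\mu&w&\text{formula \eqref{eq:claim}}&\overline A\\ \hline
\frac12&1&\frac5{27}&\frac14&\frac18&\frac{54}{17}\approx3.176&
\frac{33}{10}=3.300\\
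\frac45&\frac12&\frac5{12}&\frac35&\frac15&\frac{180}{47}\approx3.830&
\frac{34}{9}\approx3.778
\end{array}
\]
Both rows satisfy $\lambda<\mu$. The first has $\delta\ge q_2$ and the
second has $\delta<q_2$, so \eqref{eq:claim} fails in both regimes of
\cite{chen}.

The first row can be checked without Theorem~\ref{thm:exact}. The sensor
transmits in every slot after the first, so $Q$ is a birth--death chain. Let
$h_k$ be the mean number of slots up to and including the next update
delivery, starting from $Q=k$. With
$\tilde h_k=(1-\lambda)h_k+\lambda h_{k+1}$, first-step analysis gives
\[
h_0=1+\tfrac12\tilde h_0,\qquad
h_k=1+\tfrac12\tilde h_k+\tfrac14\tilde h_{k-1}\quad(k\ge1).
\]
The unique bounded solution is $h_k=4-\frac95(\frac25)^k$. In steady state,
$\E[(\frac25)^Q]=\frac7{18}$. Also, the age and the time to the next
delivery have the same law, since each exceeds $n$ exactly when a block of
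$n$ consecutive slots contains no delivery. Thus
$\overline A=4-\frac95\cdot\frac7{18}=\frac{33}{10}$.

\subsection{Size of the Error}
The error can be small. For the weak multi-packet reception parameters of
\cite{chen}, we have $\gamma=0$ and
\[
(p_{1/1},p_{1/1,2},p_{2/2},p_{2/1,2})=(0.924,0.515,0.882,0.3).
\]
With $\lambda=0.3$, $\delta=0.6$ and $q_1=q_2=1$, formula \eqref{eq:claim}
gives about $2.668$ and \eqref{eq:exact} gives about $2.658$.

It can also be arbitrarily large. Take $q_1=1$ in the Rayleigh model, and
let $\beta_1\to\infty$ with $\theta_1/\beta_1$ and all other parameters
fixed. Then $\mu<1$ and $\sigma_0$ stay fixed, while $c\le\sigma_1\to0$.
Equation \eqref{eq:root} can be written as
\[
w\bigl[\mu-\lambda-c+(1-\lambda)(w+\sigma_1)\bigr]=\lambda\sigma_1,
\]
so $w/\sigma_1\to\lambda/(\mu-\lambda)$. By \eqref{eq:exact},
\[
\sigma\overline A\;\longrightarrow\;
1+\frac{\sigma_0\lambda(1-\mu)}{\mu(\mu-\lambda)} .
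\]
This limit is unbounded as $\lambda\uparrow\mu$.

\section{Conclusions}
Under the PRA policy, the battery affects the average AoI only through the
attempt rate $\min\{\delta,q_2\}$. If updates are decoded independently,
this fact and a conservation law prove the formula of \cite{chen} in one
line. In the original system with \eqref{eq:ass} and $0<\lambda<\mu$, that
formula gives the average PAoI. The average AoI is given by
\eqref{eq:exact}, and the two agree exactly under \eqref{eq:iff}.

\appendices

\section{Proof of Lemma \ref{lem:battery}}\label{app:battery}
Clipping $Y(t)$ to $[-K,K]$ changes $\E[(u(t)-r)Y(t)]$ by at most
$\E[Y(t)^2]/K$. We may therefore assume that $|Y(t)|\le K$.

\subsubsection{When $\delta<q_2$}
Put
\[
\eta=\frac{\delta(1-q_2)}{q_2(1-\delta)}<1,\qquad
\nu_k=(1-\eta)\eta^k\quad(k\ge0).
\]
For the moment, let $B(0)$ be the sum of a variable with law $\nu$ and a
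Bernoulli variable with mean $\delta$, independent of each other and of
everything else. Then $\Prb[B(0)=0]=(1-\delta)\nu_0$, and
\[
\Prb[B(0)=k+1]=\delta\nu_k+(1-\delta)\nu_{k+1}=\delta\nu_k/q_2 .
\]
It follows that, for every $k\ge0$,
\begin{align*}
\Prb[u(0)=1,\ B(0)-u(0)=k]&=\delta\nu_k,\\
\Prb[u(0)=0,\ B(0)-u(0)=k]&=(1-\delta)\nu_k .
\end{align*}
So $B(1)$ has the law of $B(0)$ and is independent of $u(0)$. By induction,
the $u(t)$ are i.i.d.\ Bernoulli with mean $\delta=r$, and they are
independent of $W$.

The variables $(u(t)-r)Y(t)$ are thus orthogonal, and their average over $N$
slots has mean square at most $K^2/N$. Conditioning on $B(0)=0$ restores the
actual initial state, and multiplies this bound only by the constant
$1/\Prb[B(0)=0]$. The claim follows.

\subsubsection{When $\delta\ge q_2$}
Now $v(t)$ has mean $r$ and is independent of $Y(t)$. Since $u(t)\le v(t)$,
\[
\bigl|\E[(u(t)-r)Y(t)]\bigr|\le K\bigl(r-\E[u(t)]\bigr).
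\]
Delete energy arrivals at random to lower their rate to $\delta'<q_2$. This
can only decrease $B(t)$, and hence $u(t)$. The first case with $Y=1$ then
gives $\av{u}\ge\delta'$. Letting $\delta'\uparrow q_2$ shows that
$\av{u}=r$, and the claim follows.

\section{Proof of Lemma \ref{lem:queue}}\label{app:queue}
Apply \eqref{eq:rule} to $\phi=z^{Q(t+1)}$. Here $\bar\phi(0)=L$, and
$\bar\phi(k)=Lz^{k-1}(z+\mu(1-z))$ for $k\ge1$. Since $\av{\phi}=\av{z^Q}$,
\[
z\av{z^Q}=L\bigl[z\av{z^Q}+\mu(1-z)\bigl(\av{z^Q}-\av{I}\bigr)\bigr].
\]
Using $1-L=\lambda(1-z)$, this becomes
\begin{equation}\label{eq:pgf}
(\mu L-\lambda z)\av{z^Q}=\mu L\av{I}.
\end{equation}
We have $\mu L-\lambda z>0$ and $\av{z^Q}\le1$, so letting $z\uparrow1$
along a sequence gives $\mu\av{I}\le\mu-\lambda$. Conversely, departures
cannot outnumber arrivals, so $\mu(1-\av{I})=\av{d}\le\lambda$. Hence
$\av{I}=1-\lambda/\mu$, and \eqref{eq:pgf} gives the second claim.

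\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
We find two linear equations for $\overline A$ and $m=\av{AI}$. The first is
\eqref{eq:cons}, which by \eqref{eq:rule} reads
\begin{equation}\label{eq:first}
\sigma_1\overline A+\Delta m=1 .
\end{equation}

The second comes from weighting the age by $z^Q$, with $z$ chosen so that
the non-empty states cancel. The left side of \eqref{eq:root} minus the
right side is a concave quadratic in $w$ that is positive at $0$, so it has
exactly one positive root. Define
\[
z=\frac{\lambda-(1-\lambda)w}{\lambda(1+w)},\quad\text{so that}\quad
1-z=\frac{w}{\lambda(1+w)}
\]
and $L=1/(1+w)$. Since $c\le\mu$, equation \eqref{eq:root} shows that
$0\le z<1$ and $(\mu-c)(1-z)=(w+\sigma_1)z$.

For $\phi=(1-s(t))z^{Q(t+1)}$, we have $\bar\phi(0)=(1-\sigma_0)L$ and, for
$k\ge1$,
\[
\bar\phi(k)=Lz^{k-1}\bigl[(1-\sigma_1)z+(\mu-c)(1-z)\bigr]=z^k .
\]
Multiply \eqref{eq:age} by $z^{Q(t+1)}$ and average, using \eqref{eq:rule}:
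\[
\av{Az^Q}=\av{z^Q}+(1-\sigma_0)Lm+\bigl(\av{Az^Q}-m\bigr).
\]
The finite term $\av{Az^Q}$ cancels. Lemma~\ref{lem:queue} gives
$\av{z^Q}=(\mu-\lambda)/D$, and therefore
\begin{equation}\label{eq:second}
m=\frac{(\mu-\lambda)(1+w)}{D\,(w+\sigma_0)} .
\end{equation}

Equations \eqref{eq:first} and \eqref{eq:second} determine $\overline A$.
Together with \eqref{eq:sigma}, they give
\begin{align*}
\overline A-\frac1\sigma
&=\frac{\Delta\,(1-\lambda/\mu-\sigma m)}{\sigma\sigma_1}\\
&=\frac{\Delta(1-\lambda/\mu)}{\sigma\sigma_1}\cdot
\frac{D(w+\sigma_0)-\mu\sigma(1+w)}{D\,(w+\sigma_0)} .
\end{align*}
By \eqref{eq:root}, $D(w+\sigma_1)=\mu\sigma_1+cw$. Adding $\Delta D$ yields
\[
D(w+\sigma_0)=\mu\sigma+\bigl(c+\Delta(1-\lambda)\bigr)w .
\]
Since $\mu\sigma=\mu\sigma_0-\Delta\lambda$, the last numerator equals
$w(\Delta+c-\mu\sigma_0)=w\kappa$. This proves \eqref{eq:exact}.

Finally, the coefficient of $\Delta\kappa$ in \eqref{eq:exact} is positive,
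and
\[
\kappa=rq_1\bigl[p_{2/2}(1-\overline p_1)-p_{2/1,2}+\gamma\bigr].
\]
Thus \eqref{eq:claim} is equivalent to \eqref{eq:iff}.

\end{document}
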